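# No Homogeneity No Cry: Optimal Learning from the Label Proportions of Arbitrary Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), a classifier is trained on bags of observations, each tagged with its fraction of positive labels. The generalization bound of Patrini, Nock, Rivera and Caetano allows any bag assignment. It contains a term, the Label Proportion Complexity, that depends on the hidden labels and need not vanish. Later agnostic bounds do vanish, but assume homogeneous bags. We remove the term without any homogeneity assumption. The extra resource is a sample of *outsiders*: unlabeled observations whose bag is known and which were not counted in the proportions. Our uniform convergence bound holds for every distribution and every Lipschitz margin loss, and all its terms are observable. It yields a single algorithm that is minimax optimal, up to a universal constant, for every profile of expected bag sizes of at least one. With $m$ examples in bags of comparable size $k$, $u$ outsiders and VC dimension $d\ge2$, the minimax excess risk is of order $\min\{1,k\sqrt{d/\min(m,u)}\}$. Thus outsiders are necessary, and the number required does not grow with the number of bags.

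## 1 Introduction

Labels are often released only in aggregate. Votes are counted by precinct, diagnoses by clinic, and purchases by advertising campaign. LLP asks how well individual labels can be predicted from such counts. In these applications the groups, called *bags*, are not formed at random. They differ in their features, in their base rates, and in how labels depend on features. Their sizes may be related to all three. This paper determines what can be learned when all these differences are allowed.

**Related work.** Quadrianto et al. [1] reduce LLP to estimating the mean operator $\mathbb E[y\boldsymbol x]$. They assume *homogeneity*: all bags share the same class-conditional distributions. Scott and Zhang [3] work under an assumption of the same kind. Patrini et al. [2] drop it. Their Theorem 8, which we improve, bounds the true risk for any bag assignment at the price of the Label Proportion Complexity.

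The sharpest later results concern $n$ identically distributed bags of size $k$. Busa-Fekete et al. [4] obtain an excess risk that scales as $\sqrt{k/n}$. Li et al. [5] and Busa-Fekete et al. [6] obtain fast rates under realizability. Applebaum et al. [7] obtain $\sqrt{\log|\mathcal H|/n}$ for general losses. For feature-dependent bags, Ma et al. [8] bound a bag-level moment risk and leave consistency of the classifier open. Day et al. [9] show that, when bags are spatial cells, standard bag-level objectives have minimizers that are constant on each cell. In ecological inference, point identification is usually obtained from an ignorability assumption [10].

Our estimator builds on the idea in [4, 7] of correlating a bag's label total with its centered features. Comparing counted individuals with a reference sample is the principle behind tracing attacks [11]. The analysis uses Chen's Poisson identity [12] and an offset argument in the spirit of [13]. The lower bound combines Assouad's method with fuzzy hypotheses [14], and integrates by parts as in the van Trees inequality. It quantifies, for many tables at once, the classical observation that the margins of a $2\times2$ table say little about its association [15].

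**Contributions.** We first show that the Label Proportion Complexity can stay bounded away from zero. We then correct the bag-empirical risk with outsiders, and prove a two-sided uniform convergence bound in which that term no longer appears. The bound tunes the only parameter of our algorithm, OMM. Finally, we prove a matching lower bound for every profile of expected bag sizes of at least one, with no logarithmic gap. It shows in particular that no vanishing bound is possible without outsiders, even if the bag masses are known within a factor of two.

Section 2 gives the algorithm and the results. Section 3 works out examples, and Section 4 concludes. Proofs are in the Supplementary Material.

## 2 LLP with outsiders: theoretical results and algorithm

**Learning setting** Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. Let $\mathcal D$ be any distribution on triples $(x,y,b)\in\mathcal X\times\{-1,1\}\times[n]$, made of an observation, a label and a bag index. The index may depend on $x$, on $y$, or on attributes that the classifier does not see. Bag $j$ has mass $p_j=\mathbb P[b=j]>0$ and expected size $k_j=mp_j$.

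We draw $m$ i.i.d. examples. The learner sees every pair $(x_i,b_i)$ and the proportion $\hat\pi_j$ of positive labels in each nonempty bag. Bag $j$ has size $m_j$, and $\hat p_j=m_j/m$. This is the setting of [2].

The learner also receives $u$ independent *outsiders* $(x'_l,b'_l)$, drawn from the law of $(x,b)$. When the bag is a known attribute, any unlabeled sample from the same population will do, for instance the test set. We use only the first
$$M=\min(m,u)$$
of them, and assume $u\ge1$ in the upper bounds.

Let $\mathcal H$ be a class of functions $h:\mathcal X\to[-h_*,h_*]$, subject to the usual measurability conventions. Its complexity is measured by any number $V\ge1$ such that
$$\mathbb E_{\boldsymbol\sigma}\sup_{h\in\mathcal H}\Big|\sum_i\sigma_iw_ih(x_i)\Big|\le h_*\sqrt V\,\|\boldsymbol w\|_2\tag{1}$$
for all sequences of at most $m+n$ points and real weights. Here the $\sigma_i$ are independent uniform signs. This is a weighted, worst-case Rademacher complexity. One may take:

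- $V=1$ for linear or kernel classifiers with $\|\boldsymbol\theta\|\le\theta_*$, $\|\boldsymbol x\|\le x_*$ and $h_*=\theta_*x_*$;
- $V=2\log(2|\mathcal H|)$ for a finite class;
- $V=Cd$ for $\pm1$-valued classifiers of VC dimension $d\ge1$.

The last value follows from Dudley's integral, because the $L_2(Q)$ covering numbers are at most $(C/\epsilon)^{Cd}$ for every probability measure $Q$ [16]. Take $Q\propto\sum_iw_i^2\delta_{x_i}$.

The loss $F$ is $\Lambda$-Lipschitz on $[-h_*,h_*]$, and the risk is $R(h)=\mathbb E_{\mathcal D}F(yh(x))$. This covers the symmetric proper losses of [2]. It also covers the 0/1 loss, with $F(t)=(1-t)/2$. We write $F(yt)=F_e(t)+yF_o(t)$, where $F_e$ and $F_o$ are the even and odd parts of $F$.

**The Label Proportion Complexity does not vanish** The bag-empirical risk of [2] is
$$\hat R_0(h)=\frac1m\sum_i\big[F_e(h(x_i))+(2\hat\pi_{b_i}-1)F_o(h(x_i))\big].$$
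Theorem 8 of [2] states that, with probability $1-\delta$ and for all $h$,
$$R(h)\le\hat R_0(h)+2R^b_m+L_{2m}+O\Big(\sqrt{\log(2/\delta)/m}\Big).\tag{2}$$
Here $R^b_m$ is a Rademacher term and $L_{2m}$ is the Label Proportion Complexity, whose definition is recalled in Subsection A.1.

**Lemma 1** *If $\mathcal H=-\mathcal H$, then*
$$L_{2m}\ge\frac1{4m}\sup_{h\in\mathcal H}\Big|\sum_j\mathbb E(m_j-1)_+\,\mathrm{Cov}(y,h(x)\mid b=j)\Big|.$$

(Subsection A.1) For example, suppose some $h\in\mathcal H$ satisfies $h(x)=y$ and the classes are balanced within each bag. Then $L_{2m}\ge(1-n/m)/4$. So (2) can be loose exactly when there is something to learn inside the bags.

**The Outsider Mean Map (OMM) algorithm** Fix centers $c_j\in[-1,1]$ before seeing the data. They are guesses of the base rates $\mathbb E[y\mid b=j]$. They need not be accurate, and $c_j=0$ is always allowed. Define the centered label total and its leave-one-out version:
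$$Y_j=\sum_{i:b_i=j}(y_i-c_j),\qquad Y^{(i)}=Y_{b_i}-(y_i-c_{b_i}).$$

The construction rests on two facts. First, $y_i+Y^{(i)}=Y_{b_i}+c_{b_i}$ is observed, although neither summand is. Second, example $i$ is an outsider with respect to the other $m-1$ examples. Hence the contribution of $Y^{(i)}$ can be estimated on the true outsiders and subtracted.

Large totals make this subtraction noisy, so we clip them. Let $[t]_\tau=\max\{-\tau,\min\{t,\tau\}\}$. The average of $y_i+[Y^{(i)}]_\tau$ over a nonempty bag $j$ is observable:
$$\hat y_j=2\hat\pi_j-1+\hat\pi_j[Y_j+c_j-1]_\tau+(1-\hat\pi_j)[Y_j+c_j+1]_\tau.$$
The corrected risk is
$$\hat R_\tau(h)=\frac1m\sum_{i=1}^m\big[F_e(h(x_i))+\hat y_{b_i}F_o(h(x_i))\big]-\frac1M\sum_{l=1}^M[Y_{b'_l}]_\tau F_o(h(x'_l)).\tag{3}$$
At $\tau=0$ this is the bag-empirical risk. For $\tau\ge1$, its accuracy is governed by
$$\hat\Phi(\tau)=\sum_j\hat p_j\min\Big\{1,\frac{m_j+Y_j^2}{\tau^2}\Big\},\qquad\Phi(\tau)=\sum_jp_j\min\Big\{1,\frac{1+k_j+(\mathbb EY_j)^2}{\tau^2}\Big\}.$$
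The first quantity is computed from the data. The second is its population counterpart.

---
**Algorithm 1** Outsider Mean Map (OMM)

**Input** bags and proportions; outsiders; centers $c_j$; $V$ as in (1)

Step 1: let $\hat\tau$ minimize $\hat\Phi(\tau)+V\tau^2/M$ over $\tau\in\{1,2,4,\dots\}$

Step 2: let $\hat h$ minimize $\hat R_{\hat\tau}(h)$ over $\mathcal H$

**Return** $\hat h$

---

For the symmetric proper losses of [2], $F_o$ is linear and $F_e$ is convex. With linear classifiers, Step 2 is then a convex problem. The proportions enter it only through the estimated mean operator
$$\hat{\boldsymbol\mu}_\tau=\frac1m\sum_i\hat y_{b_i}\boldsymbol x_i-\frac1M\sum_l[Y_{b'_l}]_\tau\boldsymbol x'_l.$$

**Generalization bounds without the Label Proportion Complexity** Our first main result replaces (2).

**Theorem 2** *Fix any $\mathcal D$, any $\tau\ge1$ and any $q\ge1$. With probability at least $1-e^{-q}$,*
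$$\sup_{h\in\mathcal H}|R(h)-\hat R_\tau(h)|\le C\Lambda h_*\Big(\hat\Phi(\tau)+\frac{\tau^2(V+q)}M\Big),\tag{4}$$
*and moreover*
$$\hat\Phi(\tau)\le C\Big(\Phi(\tau)+\frac{\tau^2q}m\Big),\qquad\Phi(\tau)\le C\Big(\hat\Phi(\tau)+\frac{\tau^2q}m\Big).\tag{5}$$

(Subsections A.2 and A.3) Nothing on the right of (4) depends on the hidden labels or on $\mathcal D$. Taking $F(t)=t$ and linear classifiers of norm at most one gives a dimension-free guarantee for the mean operator.

**Corollary 3** *Suppose $\|\boldsymbol x\|\le x_*$ in a separable Hilbert space. With probability at least $1-e^{-q}$,*
$$\|\hat{\boldsymbol\mu}_\tau-\mathbb E[y\boldsymbol x]\|\le Cx_*\big(\hat\Phi(\tau)+\tau^2q/M\big).$$

This needs neither the homogeneity assumption of [1] nor the distinguishability assumptions of [2]. The next result shows that selecting $\tau$ from the data costs only a constant factor.

**Theorem 4** *For every $\mathcal D$, the output of OMM satisfies*
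$$\mathbb ER(\hat h)-\inf_{h\in\mathcal H}R(h)\le C\Lambda h_*\inf_{\tau\ge1}\Big\{\Phi(\tau)+\frac{V\tau^2}M\Big\}.$$

(Subsection A.4) If Step 2 is solved approximately, its optimization error is added to the bound.

**The minimax rate for every profile of bags** Now let $\mathcal H$ be any class of $\pm1$-valued classifiers of finite VC dimension $d\ge2$, with the 0/1 loss. Fix a probability vector $\boldsymbol p$ of nominal masses with $k_j=mp_j\ge1$, and numbers $\omega_j\in[k_j^{-1/2},1]$. Let $\mathcal P$ be the set of all $\mathcal D$ such that, for every $j$,
$$p_j/2\le\mathbb P[b=j]\le2p_j,\qquad|\mathbb E[y\mid b=j]|\le\omega_j.$$
The choice $\omega_j=1$ leaves the content of bag $j$ unrestricted. Define
$$\varepsilon^*=\inf_{\hat h}\sup_{\mathcal D\in\mathcal P}\Big(\mathbb ER(\hat h)-\inf_{h\in\mathcal H}R(h)\Big).$$
The learner may be randomized, may know $\boldsymbol p$ and $\boldsymbol\omega$, and may output any function $\mathcal X\to\{-1,1\}$.

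**Theorem 5** *Let $\rho=1$ if $u=0$, and otherwise let*
$$\rho=\inf_{\tau>0}\Big\{\sum_jp_j\min\Big(1,\frac{k_j^2\omega_j^2}{\tau^2}\Big)+\frac{d\tau^2}{\min(m,u)}\Big\}.\tag{6}$$
*Then $c\rho\le\varepsilon^*\le C\rho$. For $u\ge1$, OMM with $c_j=0$ and $V=Cd$ attains the upper bound without knowing $\boldsymbol p$ or $\boldsymbol\omega$.*

(Subsection A.5) Minimizing a risk estimate gives an excess risk of at most twice its uniform error. The lower bound therefore also applies to every uniform risk estimate that could replace (3). For $u>m$, the proof fixes the law of $(x,b)$. So even exact knowledge of that law is worth no more than $m$ outsiders.

## 3 Examples and comparisons

**Bags of comparable size** Let $p_j=1/n$, $k=m/n\ge1$ and $\omega_j=\omega$. Theorem 5 gives
$$\varepsilon^*\asymp\min\Big\{1,\;k\omega\sqrt{\frac d{\min(m,u)}}\Big\}.\tag{7}$$
Take $\omega=1$, so that bags are unrestricted. For small $\epsilon$, excess risk $\epsilon$ is attainable if and only if both $m$ and $u$ are at least of order $k^2d/\epsilon^2$. At a fixed bag size, the required number of outsiders does not depend on $n$, and most bags may receive none. With $u\ge m$, consistent learning is possible if and only if $n/\sqrt{dm}\to\infty$.

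Table 1: Agnostic guarantees for $n$ bags of size about $k$, at constant confidence. The complexity term of each paper is written $V$.

| result | assumption on bags | outsiders | bound |
|---|---|---|---|
| [2] | none | none | contains $L_{2m}$, which can be constant |
| [4] | identically distributed | none | $\sqrt{kV/n}$ |
| [7] | identically distributed | none | $\sqrt{V/n}$ |
| Theorem 4 | none | $u\le m$ | $k\sqrt{V/u}$ |
| Theorem 4 | none | $m$ | $\sqrt{kV/n}$ |
| Theorem 4 | base rates within $k^{-1/2}$ of $c_j$ | $m$ | $\sqrt{V/n}$ |

With $m$ outsiders, arbitrary bags thus admit the rate that [4] proves for identically distributed ones. The rate of [7] holds as soon as the base rates are known to within sampling noise. The features, and their relation to the labels, may still vary freely across bags. By (7), the last three rows are optimal for VC classes.

**Bags of very different sizes** Let $p_j\propto j^{-a}$ with $1/3<a<1$. Take $\omega_j=1$ and $k=m/n$, and assume all $k_j\ge1$. For $k\le\tau\le k_1$, the sum in (6) is of order $(k/\tau)^{(1-a)/a}$. Balancing the two terms gives
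$$\varepsilon^*\asymp\min\big\{1,(dk^2/M)^{(1-a)/(1+a)}\big\},$$
with constants depending on $a$. The exponent is below $1/2$, and OMM attains it without knowing $a$.

## 4 Conclusion

Unlabeled observations that were left out of the counts can replace the homogeneity assumption in LLP. They remove the Label Proportion Complexity from the generalization bound and lead to an adaptive, minimax optimal algorithm. This bears on privacy: for bags of moderate size, published counts and an unlabeled reference sample can suffice to learn an individual-level predictor.

The results are theoretical, and the constants have not been optimized. They use outsiders, which the earlier bounds do not, and they do not improve the known rates for identically distributed bags. With a bounded number of unrestricted bags, Theorem 5 rules out consistency. The good performance reported in [2] with a handful of proportions must therefore come from further structure in those data.

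## References

[1] N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. *JMLR*, 2009.

[2] G. Patrini, R. Nock, P. Rivera, T. Caetano. (Almost) no label no cry. *NIPS*, 2014.

[3] C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. *NeurIPS*, 2020.

[4] R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, A. Muñoz Medina. Easy learning from label proportions. *NeurIPS*, 2023.

[5] G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. *COLT*, 2024.

[6] R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.

[7] L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145.

[8] T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262.

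[9] H. Day, N. Lu, T. Silva Filho. No labels, some problems: continual adaptation in data streams with label proportions. arXiv:2612.22028.

[10] C. McCartan, S. Kuriwaki. Identification and semiparametric estimation of conditional means from aggregate data. arXiv:2509.20194.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[12] L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 1975.

[13] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] R. L. Plackett. The marginal totals of a 2×2 table. *Biometrika*, 1977.

[16] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

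[18] A. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

# Supplementary Material on Proofs

## A.1 Proof of Lemma 1

We recall the definition from [2]. Draw $2m$ examples and two independent uniform subsets $I_1,I_2\subset[2m]$ of size $m$. Let $\sigma_i=1$ on $I_1$ and $\sigma_i=-1$ elsewhere.

Let $A_i$ be the label proportion of the bag of $i$, computed in whichever of $I_2$ and its complement contains $i$. Let $B_i=1_{y_i=1}$ for $i\in I_1$. For $i\notin I_1$, let $B_i$ be the label proportion of its bag, computed outside $I_1$. Then
$$L_{2m}=\mathbb E\sup_h\frac1{2m}\sum_i\sigma_i(A_i-B_i)h(x_i).$$

Fix $h$. The terms in $A_i$ have mean zero, since $\sigma_i$ is centered and independent of $A_ih(x_i)$. The two halves have the same law, so the terms in $B_i$ have total mean
$$-\frac1{4m}\mathbb E\sum_{i=1}^m\big(y_i-(2\hat\pi_{b_i}-1)\big)h(x_i)=-\frac1{4m}\sum_j\mathbb E(m_j-1)_+\mathrm{Cov}(y,h(x)\mid b=j).$$
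Now use $\mathbb E\sup\ge\sup\mathbb E$ and $\mathcal H=-\mathcal H$. ∎

## A.2 Two lemmas

Write $T=\tau^2\ge1$ and $H(v)=\min\{v,v^2/T\}$. Let $\mathcal G$ be either of the classes
$$\{F_o\circ h/(\Lambda h_*):h\in\mathcal H\},\qquad\{(F_e\circ h-F(0))/(\Lambda h_*):h\in\mathcal H\}.$$
Its members are bounded by one. The contraction inequality [17, Theorem 4.12] says that coordinatewise 1-Lipschitz maps vanishing at zero increase the expected absolute Rademacher supremum by a factor of at most two. So (1) holds for $\mathcal G$ with right side $2\sqrt V\|\boldsymbol w\|_2$.

For a signed measure $\nu$, let $\|\nu\|$ be its total variation norm, and let $\nu(g)=\int g\,d\nu$.

**Lemma 6** *Let $\nu_1,\dots,\nu_s$, with $s\le m+n$, be independent random signed measures such that $\prod_i\mathbb Ee^{H(\|\nu_i\|)/T}\le e^{B/T}$. With probability at least $1-e^{-q}$,*
$$Z:=\sup_{g\in\mathcal G}\Big|\sum_i\big(\nu_i(g)-\mathbb E\nu_i(g)\big)\Big|\le2B+2T(2V+q).$$

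**Proof** By symmetrization,
$$\mathbb Ee^{Z/(2T)}\le\mathbb E\exp\Big(\frac1T\sup_g\Big|\sum_i\sigma_i\nu_i(g)\Big|\Big).$$
Condition on the measures. Each index with $\|\nu_i\|>T$ contributes at most $\|\nu_i\|=H(\|\nu_i\|)$ to the supremum.

Let $Z'$ be the supremum restricted to the other indices. Over those indices, put $W^2=\sum\|\nu_i\|^2=T\sum H(\|\nu_i\|)$. Each $\nu_i$ is a mixture of measures $\pm\|\nu_i\|\delta_x$, so Jensen's inequality gives $\mathbb E_{\boldsymbol\sigma}Z'\le2\sqrt VW$. Flipping $\sigma_i$ changes $Z'$ by at most $2\|\nu_i\|$. The bounded differences inequality gives
$$\log\mathbb E_{\boldsymbol\sigma}e^{Z'/T}\le\frac{2\sqrt VW}T+\frac{W^2}{2T^2}\le2V+\frac{W^2}{T^2}.$$
Therefore $\mathbb Ee^{Z/(2T)}\le e^{2V}\prod_i\mathbb Ee^{H(\|\nu_i\|)/T}$. Markov's inequality concludes. ∎

The second lemma concerns a single bag with Poisson counts. Let $N^+,N^-$ be independent Poisson variables with means $k^+,k^-$, and let $c_0\in[-1,1]$. Put
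$$N=N^++N^-,\qquad k=k^++k^-,\qquad Y=N^+-N^--c_0N,\qquad\Delta=|N^+-k^+|+|N^--k^-|.$$
Define
$$O=N\min\Big\{1,\frac{N+Y^2}T\Big\},\qquad o=k\min\Big\{1,\frac{1+k+(\mathbb EY)^2}T\Big\},$$
$$X=O+k\min\{1,Y^2/T\}+H\big(\Delta\,|[Y]_\tau|+2N\big).$$

**Lemma 7** *We have $\mathbb Ee^{X/T}\le e^{Co/T}$ and $\mathbb Ee^{-O/T}\le e^{-co/T}$.*

**Proof** We have $X\le3N+k+\tau\Delta$. Also $\log\mathbb Ee^{t(N^\pm-k^\pm)}\le Ck^\pm t^2$ for $|t|\le8$. Sum over the four sign patterns in $\Delta$, using $t=6/T\pm2/\tau$. This gives
$$\mathbb Ee^{2X/T}\le4e^{Ck/T}.\tag{8}$$
The first claim splits into three cases.

*Case $k\ge T$.* Here $o=k$, and (8) suffices.

*Case $1\le k<T$.* We have
$$X\le(N+k+2\Delta^2)\min\{1,(N+Y^2)/T\}+8N^2/T.$$
Poisson moments give $\|N\|_8\le Ck$ and $\|\Delta\|_8\le C\sqrt k$. Moreover $|Y|\le|\mathbb EY|+2\Delta$. The two factors of the first term thus have $L_4$ norms at most $Ck$ and $Co/k$. Since $k^2/T\le o$, we get $\|X\|_2\le Co$. By $e^z\le1+ze^z$, Cauchy–Schwarz and (8), $\mathbb Ee^{X/T}\le1+Co/T$.

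*Case $k<1$.* If $N=0$, then $X=0$. Otherwise $\Delta,|Y|\le2N$, so $X\le CN^4/T$ and $X/T\le CN$. Hence
$$\mathbb Ee^{X/T}\le1+CT^{-2}\mathbb E[N^4e^{CN}]\le1+Ck/T^2\le1+Co/T.$$

The second claim also splits into three cases.

*Case $k\ge T$.* We have $O\ge\min\{N,N^2/T\}\ge N-T/4$. So
$$\mathbb Ee^{-O/T}\le\exp\big(1/4-k(1-e^{-1/T})\big)\le e^{-k/(4T)}.$$

*Case $k<T$ and $k\le16$.* With probability at least $ck$ we have $N\ge1$, and then $O\ge1/T$. Since $o\le Ck/T$, we get $\mathbb Ee^{-O/T}\le1-ck/T^2\le1-co/T$.

*Case $16<k<T$.* We have $\mathrm{Var}\,Y\le4k$. By Chebyshev's inequality, with probability at least $1/2$, both $N\ge k/2$ and $|Y-\mathbb EY|\le4\sqrt k$. On this event $O\ge co$. Since $o\le T$, we again get $\mathbb Ee^{-O/T}\le1-co/T$. ∎

## A.3 Proof of Theorem 2

It suffices to obtain failure probability $Ce^{-q}$, because we may then replace $q$ by $q+\log C$. We drop the argument $\tau$ and put
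$$\Phi'=\sum_jp_j\min\{1,Y_j^2/T\}.$$
Note that $\Phi\ge1/T$.

**Decomposition.** Let $N_j^y$ count the examples of bag $j$ with label $y$, and let $k_j^y=\mathbb EN_j^y$. Let $P_j^y$ be the law of $x$ given that bag and label, chosen arbitrarily if $k_j^y=0$. Define
$$\nu_j=\sum_{y=\pm1}\Big(N_j^y\,[Y_j+c_j-y]_\tau-k_j^y\,[Y_j]_\tau\Big)P_j^y.$$
For $g=F_o\circ h/(\Lambda h_*)$, definition (3) gives
$$\frac{\hat R_\tau(h)-R(h)}{\Lambda h_*}=A_0+A_1+A_2-A_3-A_4,$$
where
$$\begin{aligned}
A_0&=\frac1{\Lambda h_*}\Big(\frac1m\sum_iF(y_ih(x_i))-R(h)\Big),\\
A_1&=\frac1m\sum_i[Y^{(i)}]_\tau\big(g(x_i)-P_{b_i}^{y_i}(g)\big),\\
A_2&=\frac1m\sum_j\nu_j(g),\\
A_3&=\frac1M\sum_l[Y_{b'_l}]_\tau g(x'_l)-\frac1m\sum_{j,y}k_j^y[Y_j]_\tau P_j^y(g),\\
A_4&=\frac1m\sum_i\big(y_i+[Y^{(i)}]_\tau-\hat y_{b_i}\big)g(x_i).
\end{aligned}$$

**Terms that depend only on the counts.** Define $\Delta_j,O_j,o_j,X_j$ from the counts of bag $j$ as in Lemma 7, with $c_0=c_j$. Then
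$$\sum_jO_j=m\hat\Phi,\qquad\sum_jo_j=m\Phi,\qquad\sum_jX_j\ge m(\hat\Phi+\Phi').$$
Since clipping is 1-Lipschitz, $\|\nu_j\|\le\Delta_j|[Y_j]_\tau|+2m_j$. Hence $H(\|\nu_j\|)\le X_j$.

Let $J$ be a set of bags of total mass $P\le1/2$. Suppose first that its counts are independent Poisson variables with means $k_j^y$. Chen's identity states that $\mathbb E[Nf(N-1)]=k\,\mathbb Ef(N)$ for $N\sim\mathrm{Poi}(k)$. Applied to each $N_j^y$, it gives $\mathbb E\nu_j(g)=0$. Lemma 7, Markov's inequality and Lemma 6 now show that, with probability at least $1-3e^{-q}$,
$$\begin{gathered}
\sum_JX_j\le C\Big(\sum_Jo_j+Tq\Big),\qquad\sum_Jo_j\le C\Big(\sum_JO_j+Tq\Big),\\
\sup_g\Big|\sum_J\nu_j(g)\Big|\le C\Big(\sum_Jo_j+T(V+q)\Big).
\end{gathered}\tag{9}$$
The true counts are multinomial. At a configuration with $s$ examples in $J$, their density with respect to the Poisson law is
$$\frac{\mathbb P[\mathrm{Poi}(m(1-P))=m-s]}{\mathbb P[\mathrm{Poi}(m)=m]}.$$
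By Stirling's formula, the numerator is at most $C/\sqrt m$ and the denominator is at least $c/\sqrt m$. So (9) holds for the true counts with probability at least $1-Ce^{-q}$.

It also holds for $J=\{j\}$ when $p_j>1/2$. Indeed, Hoeffding's inequality gives $\Delta_j\le C\sqrt{k_jq}$ with probability at least $1-Ce^{-q}$. On this event, $X_j$ and $\|\nu_j\|$ are at most $4m+\tau\Delta_j\le C(k_j+Tq)$, and $k_j\le o_j+T$. Moreover,
$$k_j\le m_j+\Delta_j\le O_j+T+k_j/2+Cq,$$
so $o_j\le k_j\le2O_j+CTq$.

The bags can be split into at most three sets of these two kinds: the longest prefix of mass at most $1/2$, the next bag, and the rest. Summing (9) over them proves (5). It also gives
$$\Phi'\le C(\Phi+Tq/m),\qquad\sup_g|A_2|\le C\big(\Phi+T(V+q)/m\big).$$

**The remaining terms.** We will use the following bound, valid in a nonempty bag:
$$(|Y_j|+2)^2\le5(Y_j^2+m_j).\tag{10}$$

For $A_0$, apply Lemma 6 to $\delta_{x_i}$ with the even class and to $y_i\delta_{x_i}$ with the odd class. In both cases we may take $B=m/T\le m\Phi$.

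For $A_1$, condition on all pairs $(y_i,b_i)$ and apply Lemma 6 to $[Y^{(i)}]_\tau\delta_{x_i}$. By (10), we may take $B=5m\hat\Phi$.

For $A_3$, condition on the $m$ examples and apply Lemma 6 to $[Y_{b'_l}]_\tau\delta_{x'_l}$. The value of $H$ is at most one and has mean at most $\Phi'$. Since $e^z\le1+2z$ on $[0,1]$, we may take $B=2M\Phi'$.

For $A_4$, note that $y_i+[Y^{(i)}]_\tau$ is constant on bag $j$ when $|Y_j|\le\tau-2$. Otherwise it takes at most two values, at distance at most 2. Its mean absolute deviation from $\hat y_j$ is then at most one. By (10),
$$|A_4|\le\sum_j\hat p_j1_{|Y_j|>\tau-2}\le5\hat\Phi.$$

Adding the five bounds and using (5) proves (4). ∎

## A.4 Proof of Theorem 4

Let $\tau_*$ be the smallest grid point with $\Phi(\tau_*)\le V\tau_*^2/M$, and put $r=V\tau_*^2/M$. We claim that
$$r\le4\inf_{\tau\ge1}\{\Phi(\tau)+V\tau^2/M\}.$$
If $\tau\ge\tau_*/2$, the second term in braces is at least $r/4$. If $1\le\tau<\tau_*/2$, then $\Phi(\tau)\ge\Phi(\tau_*/2)>r/4$. This proves the claim.

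Fix $q\ge1$. Apply Theorem 2 at every grid point $\tau$, with $q+|\log_2(\tau/\tau_*)|$ in place of $q$. All its conclusions hold together with probability at least $1-3e^{-q}$. On this event, Step 1 and (5) give
$$\hat\Phi(\hat\tau)+V\hat\tau^2/M\le\hat\Phi(\tau_*)+r\le Cqr.$$
In particular, $z=\hat\tau/\tau_*$ satisfies $z^2\le Cq$. By (4), the excess risk of $\hat h$ is at most
$$C\Lambda h_*\big(qr+rz^2(1+q+|\log_2z|)\big)\le C\Lambda h_*q^2r.$$
Integrating this tail bound proves the theorem. ∎

## A.5 Proof of Theorem 5

Put $v_j=k_j^2\omega_j^2$, so that $v_j\ge k_j\ge1$. For $\mathcal D\in\mathcal P$ and zero centers,
$$\Phi(\tau)\le14\sum_jp_j\min\{1,v_j/\tau^2\}.$$
The objective in (6) is at least one when $\tau<1$, and the excess risk never exceeds one. Theorem 4 therefore gives the upper bound.

We turn to the lower bound. Let $d'=\lfloor d/2\rfloor$, and choose shattered points $x_{l,s}$ with $l\in[d']$ and $s=\pm1$. Let $J_1,\dots,J_{d'}$ be disjoint, possibly empty, sets of bags. We call these bags *active*. A bag $j\in J_l$ produces $(x_{l,s},y)$ with probability
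$$\tfrac14(1+\alpha_js+\beta_jy+\gamma_jsy),\qquad|\alpha_j|,|\gamma_j|\le\tfrac14,\quad|\beta_j|\le\tfrac{\omega_j}4.\tag{11}$$
Every other bag produces $x_{1,1}$ with a fair label. Put
$$\Gamma_l=\sum_{j\in J_l}\mathbb P[b=j](\beta_j+\gamma_j)=2\,\mathbb E[y1_{x=x_{l,1}}],\qquad r_l=\Big(\sum_{j\in J_l}p_j^2\Big)^{1/2}.$$

### A.5.1 Reduction to testing

Draw $\boldsymbol\theta$ uniformly from $\{-1,1\}^{d'}$, and then draw $\mathcal D\in\mathcal P$ from a prior depending on $\boldsymbol\theta$. Suppose that:

- $\mathbb E[\Gamma_l\mid\boldsymbol\theta]=\theta_la_l$ with $a_l\ge0$, and $\mathrm{Var}(\Gamma_l\mid\boldsymbol\theta)\le e_l^2$;
- flipping one coordinate of $\boldsymbol\theta$ changes the law of the data by at most $1/2$ in total variation.

Since the support is shattered, the excess risk is a sum of nonnegative pointwise terms. Keeping only the points $x_{l,1}$, it is at least
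$$\frac14\sum_l\big(|\Gamma_l|-\hat h(x_{l,1})\Gamma_l\big)\ge\frac14\sum_l\big(\theta_l-\hat h(x_{l,1})\big)\Gamma_l.$$
We have $\mathbb E[\theta_l\hat h(x_{l,1})]\le1/2$ and $\mathbb E|\Gamma_l-\theta_la_l|\le e_l$. Hence
$$\varepsilon^*\ge\frac14\sum_l\Big(\frac{a_l}2-e_l\Big).\tag{12}$$

### A.5.2 A first lower bound

We show that, for every choice of the sets $J_l$,
$$\varepsilon^*\ge\frac1{32}\sum_lr_l.\tag{13}$$
Use the nominal masses, with $\alpha_j=\beta_j=0$ and $\gamma_j=\theta_lp_j/(4r_l)$. Then $a_l=r_l/4$ and $e_l=0$. The outsiders and the bag indices carry no information on $\boldsymbol\theta$, so we condition on them.

Consider a bag of size $N$, in which we observe $s_1,\dots,s_N$ and $Y=\sum_iy_i$. The likelihood ratio against $\gamma=0$ is
$$\sum_{I\subseteq[N]}\gamma^{|I|}s_I\,\mathbb E_0[y_I\mid Y],$$
where $s_I$ and $y_I$ denote products over $I$. The conditional expectation equals the average of $y_{I'}$ over all sets $I'$ of size $|I|$. Its second moment is therefore $\binom N{|I|}^{-1}$. By orthogonality of the $s_I$, the likelihood ratio has second moment
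$$\sum_{t=0}^N\gamma^{2t}\le(1-\gamma^2)^{-1}.$$
Since $\sum_{J_l}\gamma_j^2\le1/16$, the $\chi^2$ divergence for all of $J_l$ is at most $1/15$. Each value of $\theta_l$ is thus within total variation $1/4$ of the law with $\gamma_j=0$ on $J_l$. Now (12) gives (13).

### A.5.3 A differential identity

For a bag of size $N$ with law (11), let $f(\alpha,\beta,\gamma)$ be the probability of an observation $(s_1,\dots,s_N,Y)$. Define
$$\mathsf G=\partial_\alpha\partial_\beta+(\alpha\partial_\alpha+\beta\partial_\beta+\gamma\partial_\gamma+2)\partial_\gamma.$$

**Lemma 8** *For every $N\ge0$, $(N+1)\partial_\gamma f=\mathsf Gf$.*

**Proof** Replace the constant 1 in (11) by a variable $\zeta$. With $A=(z+z^{-1})/4$ and $B=(z-z^{-1})/4$,
$$\sum_Yf\,z^Y=\prod_{i=1}^N\big[(A\zeta+B\beta)+s_i(A\alpha+B\gamma)\big].$$
The operators $\partial_\zeta\partial_\gamma$ and $\partial_\alpha\partial_\beta$ agree on any smooth function of $A\zeta+B\beta$ and $A\alpha+B\gamma$. (Their difference is Cayley's $\Omega$ operator.) Hence they agree on $f$.

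Next, $\partial_\gamma f$ is homogeneous of degree $N-1$ in $(\zeta,\alpha,\beta,\gamma)$. Euler's identity at $\zeta=1$ gives
$$(N-1)\partial_\gamma f=\partial_\alpha\partial_\beta f+(\alpha\partial_\alpha+\beta\partial_\beta+\gamma\partial_\gamma)\partial_\gamma f.$$
Add $2\partial_\gamma f$ to both sides. ∎

### A.5.4 Choice of the active bags

If some $p_j>1/40$, then (13) gives $\varepsilon^*\ge c\ge c\rho$, since $\rho\le1$. We therefore assume that all $p_j\le1/40$.

For $u\ge1$, put $t_j=\min\{1,v_j/T\}$. By continuity, we can choose $T>0$ such that
$$S:=\sum_jp_jt_j=dT/M.$$
For $u=0$, put $t_j=1$ and $S=1$. In both cases $\rho\le2S$.

Let $I_j=p_jM/v_j$. Then $I_j\le k_j/v_j\le1$ and $\sum_jt_j^2I_j\le d$. For $u\ge1$ the latter follows from $t_j/v_j\le1/T$, and for $u=0$ it is trivial.

Greedily split the bags into at most 40 blocks, each of nominal mass at most $1/20$. One block has $\sum p_jt_j\ge S/40$, and we take it as the active set. Distribute its bags among the $J_l$, always adding to the set with the smallest current load $\sum t_j^2I_j$. This ensures
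$$\sum_{j\in J_l}t_j^2I_j\le d/d'+1\le4\qquad\text{for all }l.\tag{14}$$

### A.5.5 The priors

Given $\boldsymbol\theta$, the parameters of the active bags are drawn independently. We describe one bag and drop its index.

Its free coordinates, specified below, each range over $[-1/4,1/4]$. Let $U$ be the uniform law on this box. Let $\psi$ be a probability density with respect to $U$, formed as a product of copies of one fixed smooth even bump supported inside $(-1/4,1/4)$.

We will choose a differential operator $\mathsf T$ with $\mathsf T1=0$, whose formal adjoint satisfies $|\mathsf T^*\psi|\le C$. For $\theta_l=\pm1$, the prior is
$$(1\pm\epsilon\,\mathsf T^*\psi)\,dU,\qquad\epsilon=c_1t_j.$$
This is a probability measure when the universal constant $c_1$ is small. Relative to $U$, it shifts the mean of any smooth function $G$ by $\pm\epsilon\int\psi\,\mathsf TG\,dU$.

Let $Q_\pm$ and $Q_0$ be the laws of the bag's data under these priors and under $U$. Suppose that, for each outcome with likelihood $\ell$,
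$$\int\psi\,\mathsf T\ell\,dU=\int W\ell\,dU,$$
where $W$ is a function of the outcome and the parameters. Then $dQ_\pm/dQ_0=1\pm\epsilon\,\mathbb E_0[W\mid\text{data}]$. Consequently,
$$\mathrm{KL}(Q_\pm\|Q_0)\le\chi^2(Q_\pm\|Q_0)\le\epsilon^2\,\mathbb E_0W^2.\tag{15}$$

**Case $u>m$.** Use the nominal mass and $\alpha=0$. The free coordinates are $\beta/\omega$ and $\gamma$, and $\mathsf T=\partial_\gamma$. The bag's contribution to $\Gamma_l$ has mean $\pm\epsilon p$.

The outsiders and bag indices again carry no information. Given them, the bags are independent. Apply Lemma 8 at $\alpha=0$ and integrate by parts in $\beta$ and $\gamma$. This gives a function $W$ with
$$|W|\le\frac C{N+1}\Big(1+\frac{|\partial_\alpha f|}{\omega f}\Big).$$
The score $\partial_\alpha f/f$ is a conditional expectation of the score of the fully labeled bag. That score has second moment at most $4N$, because all probabilities in (11) are at least $1/16$. For binomial $N$, we have $\mathbb E(N+1)^{-1}\le1/k$. Hence
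$$\mathbb E_0W^2\le\frac C{\omega^2k}=CI_j.$$

**Case $u\le m$.** Give the bag mass $\lambda/m$. The free coordinates are $\lambda-k$, $\alpha$, $\beta/\omega$ and $\gamma$. Since $k\ge1$, the total active mass $P$ is at most $(5/4)/20=1/16$. Rescale all inactive masses by a common factor so that the masses sum to one. The resulting distribution belongs to $\mathcal P$.

We first analyze a Poisson experiment in which the active bags are independent. The bag has $N\sim\mathrm{Poi}(\lambda)$ examples. Independently, it has $\mathrm{Poi}(\eta\lambda(1+\alpha s)/2)$ outsiders at $x_{l,s}$, where $\eta=u/m$. The likelihood is $\ell=\ell_1\ell_2$. Here $\ell_1=e^{-\lambda}\lambda^Nf/N!$, and $\ell_2(\lambda,\alpha)$ is the likelihood of the outsiders. Take
$$\mathsf T=\frac1k\big[(\lambda\partial_\lambda+\lambda+1)\partial_\gamma-\mathsf G\big].$$
Because $\lambda\le2k$ and $k\omega\ge1$, we have $|\mathsf T^*\psi|\le C$.

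Direct calculation gives $\mathsf T(\lambda(\beta+\gamma))=\lambda^2/k$, and $\int\psi\lambda^2dU\ge k^2$. So the bag's contribution to $\Gamma_l$ has mean $\pm a$ with $a\ge\epsilon p$.

We have $\lambda\partial_\lambda\ell_1=(N-\lambda)\ell_1$. Lemma 8 therefore gives $\mathsf T\ell_1=0$. In this experiment, the two priors are thus exactly indistinguishable without outsiders. With outsiders, the product rule leaves
$$k\,\mathsf T\ell=(\lambda\partial_\lambda\ell_2)\,\partial_\gamma\ell_1-(\partial_\alpha\ell_2)(\partial_\beta+\alpha\partial_\gamma)\ell_1.$$
Integrating by parts in $\beta$ and $\gamma$, we may take
$$W=\frac1k\Big[\frac{\partial_\alpha\ell_2}{\ell_2}(\partial_\beta+\alpha\partial_\gamma)\psi-\frac{\lambda\partial_\lambda\ell_2}{\ell_2}\,\partial_\gamma\psi\Big].$$
The two scores have second moments $\eta\lambda/(1-\alpha^2)$ and $\eta\lambda$. Hence
$$\mathbb E_0W^2\le\frac{C\eta k}{k^2\omega^2}=CI_j.$$

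We now return to fixed sample sizes. The total variation between $\mathrm{Bin}(s,P)$ and $\mathrm{Poi}(sP)$ is at most $P$ [18]. Apply this to the numbers of active examples and of active outsiders. For each $\boldsymbol\theta$, the active data in the two experiments are then within total variation $1/8$.

The full data are obtained from the active data by adding inactive examples and outsiders, and shuffling. This operation does not depend on the parameters, since the relative masses and the contents of the inactive bags are fixed.

### A.5.6 End of the proof

By (14), (15) and the chain rule, the divergence for the bags of $J_l$ is at most $Cc_1^2$. Choose $c_1$ so that this is at most $1/32$. By Pinsker's inequality and the triangle inequality, flipping $\theta_l$ changes the law of the data by at most $1/4$. When $u\le m$, returning to fixed sample sizes adds at most $1/4$. So (12) applies in both cases.

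Given $\boldsymbol\theta$, the summands of $\Gamma_l$ are independent and bounded in absolute value by $p_j$. We may thus take $e_l=r_l$. Also $\sum_la_l\ge c_1S/40$. Combining (12) and (13),
$$\varepsilon^*\ge\frac{c_1S}{320}-\frac14\sum_lr_l\ge\frac{c_1S}{320}-8\varepsilon^*.$$
Since $\rho\le2S$, this gives $\varepsilon^*\ge c\rho$. ∎
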